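\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bq}{\mathbf{q}}

\begin{document}

\title{\bf Goodness-of-fit testing for the error distribution in functional linear models from two noisy points per curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the error distribution in a functional linear model with scalar response when each of the $n$ covariate curves is seen only at $m$ random points and with noise. For $m=2$ we construct asymptotically exact, consistent tests for normality which detect local alternatives at rate $n^{-1/2}$. We assume that the errors are independent of the curves and their measurements, that fourth moments exist, and that the slope divided by the design density has Sobolev smoothness above $1/2$. The laws of the curves and of the noise are unknown, and with sample splitting the covariance operator is arbitrary. For $m=1$ normality is not identifiable. For bounded curves, sub-Gaussian noise and an error distribution function of Sobolev smoothness $r\ge2$, the minimax $L^2$-rate of estimation is $n^{-1/2}+\{(m\vee\log n)\log n\}^{-r/2}$. This rate is exact for $m\ge\log n$ and holds up to a power of $\log\log n$ for $2\le m<\log n$.
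\end{abstract}

\section{Introduction}

Our subject is the distribution of the error $\eps$ in the functional linear model $Y=\alpha+\int X\beta+\eps$, and above all the question whether it is Gaussian. \citet{NS25} test such hypotheses with the empirical distribution function and the empirical characteristic function of residuals. They build on \citet{NS24} and on the finite-dimensional theory, see \citet{Koul02} and \citet{HM07}. Their normality tests need completely observed curves and a slope estimator with $\|\hat\beta-\beta\|=\oP(n^{-1/4})$.

In applications a curve is recorded at $m$ points and with noise, and in longitudinal studies $m$ is often very small. The regression problem for such data has been studied in depth. \citet{YMW05} estimate the slope by pooling the measurements of all curves. \citet{ZYZ23} and \citet{Sph26} derive rates of estimation in terms of the number of points. \citet{YY26} obtain minimax rates from sparse to dense designs, with phase transitions like those of \citet{CY11} for the mean function. The error distribution poses a different problem. For fixed $m$ the integral $\int X_i\beta$ cannot be estimated consistently even if $\beta$ is known, so no residual approximates $\eps_i$. Deconvolution methods, as used by \citet{KSZ18} in finite-dimensional measurement error models, need the law of the contamination. Here that law depends on the whole process $X$, of which the data reveal at most the $m$-dimensional marginals. We know of no earlier test or rate result for the error distribution in this situation.

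We show that two points per curve are enough. The errors are assumed to be independent of the curves and their measurements, fourth moments have to exist, and the slope divided by the design density has to lie in a reproducing kernel Hilbert space with bounded kernel. Then the following holds.
\begin{itemize}
\item With $m=2$, the error variance and the error characteristic function near the origin can be estimated at rate $n^{-1/2}$. There are asymptotically exact tests for normality, and for a given continuous law with an exponential moment. They are consistent against all fixed alternatives and have nontrivial power against all $n^{-1/2}$-alternatives with bounded score. The curves need not be Gaussian or smooth, and no decay of eigenvalues or rate for the slope estimator is assumed. If the covariance operator is not known to be injective, the sample is split.
\item Testing becomes impossible with one point per curve, with a fixed common grid, or (uniformly) over slopes that are merely bounded.
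\item For conditionally sub-Gaussian measurements and an error cdf of Sobolev smoothness $r\ge2$, we find the minimax $L^2$-rate for every $m\ge2$, up to a power of $\log\log n$ when $m<\log n$. The rate is $n^{-1/2}$ if and only if $m\log n\gtrsim n^{1/r}$. In that case the expansion known for completely observed curves is recovered in $L^2$.
\end{itemize}

The main tool is the covariance of two one-point residuals after tilting with $e^{\ii uY}$. It determines the second derivative of the logarithm of the error characteristic function, and an incorrect slope changes it only to second order. Several older ideas enter. The differential equation which singles out the normal law is due to \citet{Luk42}. Identification from repeated measurements goes back to \citet{Kot67} and \citet{LV98}, and \citet{BR10} use second derivatives of log characteristic functions in linear factor models. That two observed coordinates, but not one, suffice to learn a linear predictor was shown by \citet{CSS11}. Our slope estimator is a regularized instrumental variable estimator in the spirit of \citet{FVB15}.

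Section~\ref{sec-model} contains the model and the basic expansion. In Section~\ref{sec-gof} we derive the tests and the impossibility results, and in Section~\ref{sec-cdf} the minimax rates. Section~\ref{sec-concl} discusses what remains open. Two auxiliary lemmas are proved in the appendix.

\section{Model, assumptions and expansion of the tilted covariance}\label{sec-model}

Let $X_1,\dots,X_n$ be measurable random functions on $[0,1]$, and let
\begin{equation}\label{model}
Y_i=\alpha+\int_0^1X_i(t)\beta(t)\,dt+\eps_i,\qquad W_{ij}=X_i(T_{ij})+\eta_{ij},\quad j=1,\dots,m.
\end{equation}
Only the $Y_i$, $T_{ij}$ and $W_{ij}$ are observed. For a generic observation the index $i$ is dropped. We fix a separable reproducing kernel Hilbert space $(\HH,\langle\cdot,\cdot\rangle,\|\cdot\|)$ of real functions on $[0,1]$ which contains the constants and has a measurable kernel $k$ with $k(t,t)\le1$. Any Sobolev space of order larger than $1/2$ can be used; the kernel $k(s,t)=e^{-|s-t|}$ gives order one.

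\begin{itemize}
\item[\bf (M)] The vectors $(\eps_i,X_i,T_{i1},W_{i1},\dots,T_{im},W_{im})$ are iid. The error $\eps_i$ is centred, has cdf $F$, and is independent of the other entries.
\item[\bf (D)] Given $X$, the pairs $(T_j,W_j)$ are iid, $T_j$ has a density $p$ that does not depend on $X$, and $E[\eta_j\mid X,T_j]=0$.
\item[\bf (e)] $0<E[\eps^4]<\infty$ and $E[W_1^4]<\infty$.
\item[\bf (b)] $\beta=p\,b_0$ for some $b_0\in\HH$.
\end{itemize}

The density $p$ is unknown and will not be estimated. The law of the noise may depend on the curve and on the location. Except in Section~\ref{sec-nec}, these four assumptions and $m\ge2$ are always in force. In the present section \emph{uniformly} means uniformly over all models in which $|\alpha|$, $\|b_0\|$, $E[\eps^4]$ and $E[W_1^4]$ are bounded by a given constant. The letter $C$ denotes constants that may change from line to line.

Put $S=Y-\eps$, and let $\varphi$, $\varphi_S$ and $\varphi_Y=\varphi\varphi_S$ be the characteristic functions of $\eps$, $S$ and $Y$. The $\HH$-valued variables $Z_j=W_jk(T_j,\cdot)$ are conditionally iid given $X$. Their conditional mean $\xi$ satisfies $\langle\xi,b\rangle=\int Xbp$, so that $S=\alpha+\langle\xi,b_0\rangle$. Let $\Gamma$ be the covariance operator of $\xi$, and let
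$$\Delta(b)=\langle b-b_0,\Gamma(b-b_0)\rangle=\Var\langle\xi,b-b_0\rangle .$$
For $b\in\HH$ define the one-point residuals
$$R_j(b)=Y-W_jb(T_j)=Y-\langle Z_j,b\rangle$$
and the vector
$$q(u;b)=e^{\ii uY}\big(1,\;R_1(b),\;R_2(b),\;R_1(b)R_2(b)\big),\qquad u\in\R .$$
With $M(u;b)=(M_0,M_1,M_2,M_3)=E[q(u;b)]$, the \emph{tilted covariance} is
$$D(u;b)=M_0M_3-M_1M_2 .$$

\begin{lemma}\label{lem-id}
For all $u\in\R$ and $b\in\HH$,
$$D(u;b_0)=\varphi_S(u)^2\big\{\varphi'(u)^2-\varphi(u)\varphi''(u)\big\},\qquad |D(u;b)-D(u;b_0)|\le\Delta(b).$$
In particular $D(0;b_0)=\Var(\eps)$, and $D(\cdot;b_0)=-\varphi_Y^2(\log\varphi)''$ on every interval around $0$ on which $\varphi_Y$ has no zero.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem-id}.}
Mark an independent copy of the observation by a tilde. Then
$$D(u;b)=\tfrac12E\big[(R_1(b)-\tilde R_1(b))(R_2(b)-\tilde R_2(b))e^{\ii u(Y+\tilde Y)}\big].$$
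Put $V=\langle\xi,b_0-b\rangle$. Given $(X,\eps,\tilde X,\tilde\eps)$, the two differences are independent with common mean $\eps-\tilde\eps+V-\tilde V$. Hence
$$D(u;b)=\tfrac12E\big[(\eps-\tilde\eps+V-\tilde V)^2e^{\ii u(\eps+\tilde\eps)}e^{\ii u(S+\tilde S)}\big].$$
Expand the square and use the independence of $\eps$ and $X$. The term with $(\eps-\tilde\eps)^2$ equals $\varphi_S^2(\varphi'^2-\varphi\varphi'')$. The mixed term contains the factor $E[(\eps-\tilde\eps)e^{\ii u(\eps+\tilde\eps)}]$, which is zero by symmetry. The last term has modulus at most $\frac12E[(V-\tilde V)^2]=\Delta(b)$. \hfill$\Box$

\begin{rem}\rm
Subtracting from $Y$ a function of the measurements of the same curve gives $\eps$ plus an independent prediction error. By Cram\'er's theorem this sum is normal only if the prediction error is normal too, so residual-based tests do not in general test the intended hypothesis. A formula of Kotlarski type would recover $\varphi'/\varphi$ from $M_1(u;b_0)$. However, $M_1(u;b)-M_1(u;b_0)$ is linear in $b-b_0$, and the slow convergence of the slope estimator would be inherited. In $D$ the linear term cancels, whatever the law of $X$.
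\end{rem}

We therefore need an estimator with $\Delta(\hat b)=\oP(n^{-1/2})$. Write $(x\otimes y)b=\langle y,b\rangle x$, let $\overline Z_1$ be the mean of the $Z_{i1}$, and put
$$\hat c=\frac1n\sum_{i=1}^n(Z_{i1}-\overline Z_1)Y_i,\qquad \hat\Gamma=\frac1n\sum_{i=1}^n(Z_{i1}-\overline Z_1)\otimes Z_{i2},$$
\begin{equation}\label{bhat}
\hat b=\arg\min_{b\in\HH}\big\{n\|\hat c-\hat\Gamma b\|^2+\|b\|^2\big\}.
\end{equation}
The minimizer lies in the span of the $Z_{i2}$ and is found from $n$ linear equations.

\begin{theo}\label{theo-slope}
\begin{itemize}
\item[(i)] Uniformly, $\|\hat b\|=\OP(1)$ and $\Delta(\hat b)=\OP(n^{-1/2})$.
\item[(ii)] In every fixed model $\Delta(\hat b)=\oP(n^{-1/2})$. If $\Gamma$ is injective, then also $\|\hat b-b_0\|=\oP(1)$.
\end{itemize}
\end{theo}

\noindent{\bf Proof of Theorem \ref{theo-slope}.}
The population versions of $\hat c$ and $\hat\Gamma$ are $\Gamma b_0$ and $\Gamma$. By (e), the norm of $g_n=\sqrt n(\hat c-\hat\Gamma b_0)$ and the Hilbert--Schmidt norm of $G_n=\sqrt n(\hat\Gamma-\Gamma)$ are $\OP(1)$ uniformly. In a fixed model both sequences are tight, by the central limit theorem in Hilbert spaces. Put $d=\hat b-b_0$ and
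$$e=\sqrt n(\hat c-\hat\Gamma\hat b)=g_n-G_nd-\sqrt n\,\Gamma d .$$

(i) Comparison with $b_0$ in \eqref{bhat} gives $\|e\|^2+\|\hat b\|^2\le\|g_n\|^2+\|b_0\|^2$. Thus $\|e\|$, $\|d\|$ and then $\sqrt n\|\Gamma d\|$ are $\OP(1)$. Finally $\Delta(\hat b)\le\|d\|\,\|\Gamma d\|$.

(ii) Let $P$ be the projection on the closure of the range of $\Gamma$. Let $P_J$ be the projection on the eigenvectors with eigenvalue at least $1/J$, and $Q_J=P-P_J$. Then $Q_J$ commutes with $\Gamma$ and tends to zero strongly as $J\to\infty$. The first order condition in \eqref{bhat}, in the direction $v=Q_Jd$, reads
$$\|v\|^2+\langle Q_Jb_0,v\rangle=\langle e,\sqrt n\,\Gamma v\rangle+\langle e,G_nQ_Jv\rangle .$$
Moreover
$$\langle e,\sqrt n\,\Gamma v\rangle=\langle Q_J(g_n-G_nd),\sqrt n\,\Gamma v\rangle-n\|\Gamma v\|^2\le\tfrac14\|Q_J(g_n-G_nd)\|^2 .$$
Consequently
$$\|Q_Jd\|^2\le\tfrac14\big(\|Q_Jg_n\|+\|Q_JG_n\|_{HS}\|d\|\big)^2+\big(\|e\|\,\|G_nQ_J\|_{HS}+\|Q_Jb_0\|\big)\|d\| .$$
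As $J\to\infty$, the norms $\|Q_Jg\|$, $\|Q_JG\|_{HS}$ and $\|GQ_J\|_{HS}$ tend to zero uniformly over compact sets of $g$ and $G$. By tightness, $\lim_J\limsup_n\PP(\|Q_Jd\|>\delta)=0$ for every $\delta>0$. For fixed $J$ we have $\|P_Jd\|\le J\|\Gamma d\|=\oP(1)$. Hence $\|Pd\|=\oP(1)$, and
$$\Delta(\hat b)=\langle Pd,\Gamma d\rangle=\oP(n^{-1/2}).$$
If $\Gamma$ is injective, then $Pd=d$. \hfill$\Box$

\medskip

We distinguish two ways of using this estimator.
\begin{itemize}
\item[\bf (b.1)] $\Gamma$ is injective, and $\hat b$ is computed from the $n$ observations themselves.
\item[\bf (b.2)] $\Gamma$ is arbitrary, and $\hat b$ is computed from a separate part of the sample, of size $n_0\asymp n$.
\end{itemize}

All statistics below estimate a function of the form
$$H(u;b)=A(u)D(u;b)-\{B(u)+\kappa D(0;b)\}\varphi_Y(u)^2$$
at $b=b_0$, where $A$ and $B$ are given bounded continuous functions and $\kappa\in\{0,1\}$. Write $H=H(\cdot;b_0)$. Let $\bq_i(u;b)=(q_i(u;b),q_i(0;b))\in\mathbb C^8$, with expectation $\bM(u;b)$ and sample mean $\hat\bM(u;b)$. Then $H(u;b)=\Pi_u(\bM(u;b))$ for a polynomial $\Pi_u$ whose coefficients are bounded in $u$. We define $\hat H(u)=\Pi_u(\hat\bM(u;\hat b))$ and
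\begin{align*}
h_i(u)&=\nabla\Pi_u(\bM(u;b_0))^\top\big(\bq_i(u;b_0)-\bM(u;b_0)\big),\\
\hat h_i(u)&=\nabla\Pi_u(\hat\bM(u;\hat b))^\top\big(\bq_i(u;\hat b)-\hat\bM(u;\hat b)\big).
\end{align*}
For a finite measure $\nu$ on $\R$ let $\|\cdot\|_\nu$ be the norm of $L^2(\nu;\mathbb C)$, regarded as a real Hilbert space.

\begin{theo}\label{theo-exp}
\begin{itemize}
\item[(i)] For arbitrary $\Gamma$, with or without sample splitting, $\|\hat H-H\|_\nu=\OP(n^{-1/2})$ uniformly.
\item[(ii)] In case (b.1), in every fixed model,
$$\Big\|\hat H-H-\frac1n\sum_{i=1}^nh_i\Big\|_\nu=\oP(n^{-1/2}),\qquad\frac1n\sum_{i=1}^n\|\hat h_i-h_i\|_\nu^2=\oP(1).$$
\item[(iii)] The conclusions of (ii) hold for arbitrary $\Gamma$ if $\hat b$ is replaced by a deterministic sequence $b_n$ that converges weakly to $b_0$ and satisfies $\Delta(b_n)=o(n^{-1/2})$.
\end{itemize}
\end{theo}

\noindent{\bf Proof of Theorem \ref{theo-exp}.}
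The difference $E_n(u;b)=\hat\bM(u;b)-\bM(u;b)$ is a polynomial of degree two in $b$. Its coefficients are centred sample means of $1$, $Y$, $Y^2$, $Z_j$, $YZ_j$ and $Z_1\otimes Z_2$, with or without the factor $e^{\ii uY}$. The sum $s_n(u)$ of their norms satisfies $E[s_n(u)^2]\le C/n$, and
\begin{align}
|E_n(u;b)|&\le C(1+\|b\|)^2s_n(u),\label{En1}\\
|E_n(u;b)-E_n(u;b_0)|&\le C(1+\|b\|+\|b_0\|)\|b-b_0\|\,s_n(u).\label{En2}
\end{align}
By Lemma~\ref{lem-id}, $|H(u;\hat b)-H(u)|\le C\Delta(\hat b)$. Further
$$\hat H(u)-H(u;\hat b)=\pi_n(u)^\top E_n(u;\hat b),\qquad \pi_n(u)=\int_0^1\nabla\Pi_u\big(\bM(u;\hat b)+tE_n(u;\hat b)\big)\,dt .$$
Since $|\bq_i(u;b)|$ does not depend on $u$, we have $\sup_u|\pi_n(u)|=\OP(1)$ uniformly. Now (i) follows from \eqref{En1} and Theorem~\ref{theo-slope}(i).

In the situations of (ii) and (iii) we have $\Delta(\hat b)=\oP(n^{-1/2})$ and
\begin{equation}\label{En3}
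\|E_n(\cdot;\hat b)-E_n(\cdot;b_0)\|_\nu=\oP(n^{-1/2}),\qquad \sup_u\frac1n\sum_{i=1}^n|\bq_i(u;\hat b)-\bq_i(u;b_0)|^2=\oP(1).
\end{equation}
For (ii) this follows from \eqref{En2}, (e) and Theorem~\ref{theo-slope}(ii). For (iii), the sequence $b_n$ is bounded, so $E[\langle Z_1,b_n-b_0\rangle^4]\to0$ by dominated convergence. Thus $\sup_uE|\bq_1(u;b_n)-\bq_1(u;b_0)|^2\to0$, which implies \eqref{En3}.

In both situations $\pi_n(u)$ converges in probability to $\pi(u)=\nabla\Pi_u(\bM(u;b_0))$ for every $u$. For each $u$ the sequence $n|E_n(u;b_0)|^2$ is uniformly integrable, and its expectation is bounded in $u$. Hence
$$E\int\min\{|\pi_n(u)-\pi(u)|^2,1\}\;n|E_n(u;b_0)|^2\,d\nu(u)\to0 .$$
As $\sup_u|\pi_n(u)-\pi(u)|=\OP(1)$, we obtain $\|(\pi_n-\pi)^\top E_n(\cdot;b_0)\|_\nu=\oP(n^{-1/2})$. Together with \eqref{En3} this is the expansion. Finally, $n^{-1}\sum_i|\hat h_i(u)-h_i(u)|^2$ is $\oP(1)$ for each $u$ by \eqref{En3}, and its supremum over $u$ is $\OP(1)$. So its $\nu$-integral is $\oP(1)$. \hfill$\Box$

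\medskip

Let $\hat D$ be $\hat H$ for $(A,B,\kappa)=(1,0,0)$, and let $\hat\varphi_Y$ be the empirical characteristic function of the responses. Lemma~\ref{lem-id} and $\varphi'(0)=0$ lead to the estimator
$$\hat\varphi(u)=\exp\Big(-\int_0^u(u-v)\frac{\hat D(v)}{\hat\varphi_Y(v)^2}\,dv\Big).$$

\begin{cor}\label{cor-cf}
Uniformly, $\hat D(0)=\Var(\eps)+\OP(n^{-1/2})$. For $I=[-u_0,u_0]$ and $\delta>0$,
$$\sup_{u\in I\setminus\{0\}}\frac{|\hat\varphi(u)-\varphi(u)|}{|u|}=\OP(n^{-1/2})$$
uniformly over those models in which $|\varphi_Y|\ge\delta$ on $I$.
\end{cor}

\noindent{\bf Proof of Corollary \ref{cor-cf}.}
Apply Theorem~\ref{theo-exp}(i) with the Dirac measure at $0$ and with Lebesgue measure on $I$. Since $\sup_I|\hat\varphi_Y-\varphi_Y|\le\int_I|\hat\varphi_Y'-\varphi_Y'|=\OP(n^{-1/2})$, we get $\int_I|\hat D/\hat\varphi_Y^2+(\log\varphi)''|=\OP(n^{-1/2})$. The error in the exponent of $\hat\varphi(u)$ is at most $|u|$ times this integral. \hfill$\Box$

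\section{Goodness-of-fit testing based on two points per curve}\label{sec-gof}

Let $w$ be a positive integrable weight function and $d\nu(u)=w(u)\,du$. For both hypotheses below the test statistic is
$$\mathcal T_n=n\int|\hat H(u)|^2w(u)\,du .$$

\subsection{Simple hypothesis}

Consider $H_0:F=F_0$. The cdf $F_0$ is assumed to be continuous and centred, with a moment generating function that is finite near the origin. Let $\varphi_0$ be its characteristic function, and choose $A=\varphi_0^2$, $B=\varphi_0'^2-\varphi_0\varphi_0''$ and $\kappa=0$. By Lemma~\ref{lem-id}, $H$ vanishes on $\R$ under $H_0$. For arbitrary $F$, near the origin,
\begin{equation}\label{H-simple}
H=-\varphi_0^2\varphi_Y^2\big\{(\log\varphi)''-(\log\varphi_0)''\big\}.
\end{equation}

\subsection{Composite hypothesis}

Consider $H_0:F\in\{\Phi(\cdot/\vartheta)\mid\vartheta>0\}$, where $\Phi$ is the standard normal cdf. Choose $A=1$, $B=0$ and $\kappa=1$, that is,
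$$\mathcal T_n=n\int\big|\hat D(u)-\hat D(0)\hat\varphi_Y(u)^2\big|^2w(u)\,du .$$
Under $H_0$ we have $\varphi'^2-\varphi\varphi''=\vartheta^2\varphi^2$, so again $H$ vanishes on $\R$. For arbitrary $F$, near the origin,
\begin{equation}\label{H-comp}
H=-\varphi_Y^2\big\{(\log\varphi)''-(\log\varphi)''(0)\big\}.
\end{equation}
Neither statistic involves a division, so $\varphi_Y$ may have zeros.

\subsection{Critical values and power}

Let $N_1,\dots,N_n$ be iid standard normal and independent of the data. For $\gamma\in(0,1)$ let $\hat t_\gamma$ be the conditional $(1-\gamma)$-quantile of $\|n^{-1/2}\sum_iN_i\hat h_i\|_\nu^2$, given the data. We reject $H_0$ if $\mathcal T_n>\hat t_\gamma$.

\begin{theo}\label{theo-test}
Assume (M), (D), (e), (b), $m\ge2$, and either (b.1) or (b.2). For both hypotheses the following holds.
\begin{itemize}
\item[(i)] In every fixed model satisfying $H_0$, $\PP(\mathcal T_n>\hat t_\gamma)\to\gamma$.
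\item[(ii)] In every fixed model violating $H_0$, $\PP(\mathcal T_n>\hat t_\gamma)\to1$.
\item[(iii)] Take a fixed model whose error cdf $F_0$ satisfies $H_0$, and change the error law to $(1+n^{-1/2}a)\,dF_0$. Here $a$ is bounded, $\int a\,dF_0=\int xa(x)\,dF_0(x)=0$ and $\int a^2\,dF_0>0$. Then
$$\liminf_{n\to\infty}\PP(\mathcal T_n>\hat t_\gamma)>\gamma .$$
\end{itemize}
\end{theo}

\noindent{\bf Proof of Theorem \ref{theo-test}.}
We begin with case (b.1). Let $G$ be a centred Gaussian element with the covariance of $h_1$. By Theorem~\ref{theo-exp}(ii), $\sqrt n(\hat H-H)$ converges weakly to $G$. Given the data, $n^{-1/2}\sum_iN_ih_i$ is Gaussian, and its covariance operator converges almost surely in trace norm to that of $G$. By the second assertion of Theorem~\ref{theo-exp}(ii), the conditional law of $n^{-1/2}\sum_iN_i\hat h_i$ therefore converges weakly in probability to the law of $G$. In particular $\hat t_\gamma=\OP(1)$.

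Suppose that $\|H\|_\nu=0$. Then $H=0$ by continuity. By \eqref{H-simple} or \eqref{H-comp}, $\varphi$ coincides near the origin with $\varphi_0$ or with $\exp(-\Var(\eps)u^2/2)$. So $F$ has all the moments of the corresponding null law. That law is determined by its moments, and hence $H_0$ holds. Under a fixed alternative we thus have $\mathcal T_n/n\to\|H\|_\nu^2>0$ in probability, which proves (ii).

Now fix a null model with error cdf $F_0$ and characteristic function $\varphi_0$, and take $a$ as in (iii). Put
$$\delta(u)=E[h_1(u)a(\eps_1)],\qquad \ell(u)=\frac{1}{\varphi_0(u)}\int e^{\ii ux}a(x)\,dF_0(x),$$
the latter near the origin. By the chain rule, $\delta(u)$ is the derivative at $t=0$ of $H(u)$ in the model with error law $(1+ta)\,dF_0$. The braces in \eqref{H-simple} and \eqref{H-comp} vanish at $t=0$. Near the origin we obtain
$$\delta=-\varphi_0^2\varphi_Y^2\,\ell''\qquad\text{and}\qquad\delta=-\varphi_Y^2\{\ell''-\ell''(0)\},$$
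respectively. Note that $\ell(0)=\ell'(0)=0$ and that the Fourier transform of $a\,dF_0$ is analytic on $\R$. For the simple hypothesis, $\delta=0$ would therefore force $a=0$. For the composite hypothesis it would force $\ell$ to be a multiple of $u^2$, hence $a$ to be a multiple of $x^2-\vartheta^2$, and again $a=0$ because $a$ is bounded. As $\delta$ is continuous, $\|\delta\|_\nu>0$.

Functions $a$ as in (iii) exist because $F_0$ is continuous. It follows that $G$ is not degenerate at zero. The cdf of $\|G\|_\nu^2$ is then continuous and strictly increasing on $[0,\infty)$, and $\hat t_\gamma$ converges in probability to its $(1-\gamma)$-quantile $t_\gamma$. This proves (i).

The alternatives in (iii) are contiguous to the null model, with score $a(\eps)$. By Le Cam's third lemma the rejection probability tends to $\PP(\|G+\delta\|_\nu^2>t_\gamma)$. In an orthonormal basis that diagonalizes the covariance of $G$, with eigenvalues $\lambda_j\ge0$, the variable $\|G+\delta\|_\nu^2$ is distributed as $\sum_j(\lambda_j^{1/2}N_j+\delta_j)^2$. Each summand is stochastically at least as large as for $\delta_j=0$, and strictly so for some $j$. Hence the limit exceeds $\gamma$.

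In case (b.2) let $\psi_n(b)$ be the rejection probability when a deterministic $b$ is used in place of $\hat b$. The rejection probability of the test is $E[\psi_n(\hat b)]$. By Theorem~\ref{theo-slope}, and by contiguity in (iii), there are $\tau_n\to0$ such that the sets
$$\mathcal B_n(K)=\{b\mid\|b\|\le K,\ \Delta(b)\le\tau_nn^{-1/2}\}$$
satisfy $\lim_{K\to\infty}\liminf_n\PP(\hat b\in\mathcal B_n(K))=1$. Take $b_n\in\mathcal B_n(K)$ along any subsequence. Along a further subsequence $b_n$ converges weakly to some $b_*$, and $\Delta(b_*)=0$ by weak lower semicontinuity. So the model also holds with $b_*$ in place of $b_0$ and a different intercept. By Theorem~\ref{theo-exp}(iii) the arguments above apply along this subsequence.

In the three situations we conclude, for every $K$, that
$$\sup_{\mathcal B_n(K)}|\psi_n-\gamma|\to0,\qquad\inf_{\mathcal B_n(K)}\psi_n\to1,\qquad\gamma_K:=\liminf_n\inf_{\mathcal B_n(K)}\psi_n>\gamma,$$
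respectively. Letting $K\to\infty$ gives (i) and (ii). In (iii) it gives $\liminf_nE[\psi_n(\hat b)]\ge\gamma+(\gamma_{K_0}-\gamma)/2$, where $K_0$ is so large that $\liminf_n\PP(\hat b\in\mathcal B_n(K_0))\ge1/2$. \hfill$\Box$

\subsection{Situations in which no test exists}\label{sec-nec}

Theorem~\ref{theo-test} uses a second point, random locations, and some regularity of the slope. None of the three can simply be dropped, even without noise. Let $F_*$ be the cdf of $\frac12N(-1,1)+\frac12N(1,1)$.

\begin{theo}\label{theo-nec}
Consider models \eqref{model} satisfying (M), with bounded curves and $\eta_{ij}=0$, in one of the following situations.
\begin{itemize}
\item[(i)] $m=1$, the locations are uniform and independent of the curves, the curves are $C^\infty$, and $\beta$ is constant.
\item[(ii)] All curves are observed on one fixed finite grid, the curves are $C^\infty$, and $\beta$ is constant.
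\item[(iii)] $m$ is arbitrary, (D) holds with $p=1$, and $\beta$ is only known to satisfy $\sup|\beta|\le1$.
\end{itemize}
Let $n$ be arbitrary. If a test has rejection probability at most $\gamma$ in all such models with $F=\Phi$, then the infimum of its power over such models with $F=F_*$ is at most $\gamma$. In (i) and (ii) there are two fixed models, with $F=\Phi$ and $F=F_*$, in which the data have the same law.
\end{theo}

\noindent{\bf Proof of Theorem \ref{theo-nec}.}
Let $\zeta_1,\zeta_2$ be uniform random signs and $N$ standard normal, all independent. We take $\alpha=0$, with $\eps=N$ in the null model and $\eps=\zeta_2+N$ in the alternative.

(i) Let $\chi_1,\chi_2$ be smooth functions with disjoint supports and integral one. In the null model take $X=\zeta_1\chi_1+\zeta_2\chi_2$ and $\beta=1$. In the alternative take $X=\zeta_1(\chi_1+\chi_2)$ and $\beta=1/2$. In both models $Y=\zeta_1+\zeta_2+N$. Since $\zeta_1$ and $\zeta_2$ are exchangeable, the law of $(X(t),Y)$ is the same in both models for every $t$.

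(ii) Let $X=\zeta_1\chi$, where $\chi$ is smooth, has integral one and vanishes on the grid. Take $\beta=1$ in the null model and $\beta=0$ in the alternative.

(iii) Draw a function $\chi$ which equals independent uniform signs on $J$ intervals of length $1/J$. Given $\chi$, let $X=\zeta_1\chi$, with $\beta=\chi$ in the null model and $\beta=0$ in the alternative. Two of the $nm$ locations share an interval with probability at most $(nm)^2/J$. Otherwise, in both mixtures the $W_{ij}$ are iid signs independent of the responses, and the responses have cdf $F_*$. Let $J\to\infty$. \hfill$\Box$

\section{Estimation of the error cdf from sparse to dense designs}\label{sec-cdf}

We now let $m=m_n\ge2$ be arbitrary and estimate $F$ in the norm $\|\cdot\|_2$ of $L^2(\R)$. For $r\ge2$ let $\mathcal P(r,K)$ be the class of models from Section~\ref{sec-model} in which $|\alpha|$, $\|b_0\|$ and $E[\eps^4]$ are at most $K$ and the following conditions hold.
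\begin{itemize}
\item[\bf (W2)] $E[\exp(W_1^2/K^2)\mid X]\le2$ almost surely.
\item[\bf (e2)] $\int|u|^{2r-2}|\varphi(u)|^2\,du\le K$.
\end{itemize}
Condition (W2) covers bounded curves with sub-Gaussian noise. Condition (e2) says that $F$ has a density $f$ of Sobolev smoothness $r-1$. No lower bound on any characteristic function is assumed. Let $F_n$ and $\overline\eps_n$ be the empirical cdf and the mean of the true errors, and put
$$\rho_n=n^{-1/2}+\{(m\vee\log n)\log n\}^{-r/2}.$$

\begin{theo}\label{theo-rate}
Let $r\ge2$, and let $K$ be sufficiently large, depending only on $r$ and $\HH$.
\begin{itemize}
\item[(i)] For some $c_0>0$,
$$\liminf_{n\to\infty}\;\inf_{\tilde F}\;\sup_{\mathcal P(r,K)}\PP\big(\|\tilde F-F\|_2\ge c_0\rho_n\big)\ge\tfrac14,$$
where the infimum is over all estimators.
\item[(ii)] If $m\ge\log n$, there is an estimator with $\|\tilde F-F\|_2=\OP(\rho_n)$ uniformly over $\mathcal P(r,K)$. If moreover $\liminf_n n^{-1/r}m\log n>0$, then in every fixed model of the class
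\begin{equation}\label{oracle}
\|\tilde F-F_n-f\,\overline\eps_n\|_2=\oP(n^{-1/2}).
\end{equation}
\item[(iii)] If $2\le m<\log n$, there is an estimator, using two points per curve, with $\|\tilde F-F\|_2=\OP((\log\log n)^{2r}\rho_n)$ uniformly over $\mathcal P(r,K)$.
\end{itemize}
\end{theo}

Part (i) reduces the problem to deconvolution of a small Gaussian error, compare \citet{Fan92} and \citet{Del08}. The estimator in (ii) replaces the terms of a Taylor series by U-statistics, a device used for smooth functionals by \citet{ZLZ21} and \citet{CK26}; we apply it within each curve. The extrapolation of a characteristic function in (iii) follows an idea of \citet{Mei07}.

\medskip

\noindent{\bf Proof of Theorem \ref{theo-rate}.}
Put $\|g\|_*^2=(2\pi)^{-1}\int|g(u)|^2u^{-2}\,du$. Given an estimator $\tilde\varphi$ of $\varphi$, define $\tilde F$ by requiring that $\tilde F-\Phi$ has the Fourier transform $\ii(\tilde\varphi(u)-e^{-u^2/2})/u$. Then $\|\tilde F-F\|_2=\|\tilde\varphi-\varphi\|_*$ by Plancherel's theorem.

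\medskip

\noindent(i) Let $\phi=\Phi'$. For $\omega\ge1$ and $0<a\le\omega^{1-r}$ consider the symmetric density
$$f_{a,\omega}(x)=\phi(x)\frac{1+a\cos(\omega x)}{1+ae^{-\omega^2/2}} .$$
Its characteristic function exceeds $e^{-u^2/2}$ by
$$\frac{a\,e^{-(u^2+\omega^2)/2}(\cosh(u\omega)-1)}{1+ae^{-\omega^2/2}} .$$
This is at most $ae^{-(|u|-\omega)^2/2}$, and at least $a/C$ for $u\in[\omega,\omega+1]$. So (e2) and the moment bound hold for large $K$, and the cdf satisfies $\|F_{a,\omega}-\Phi\|_2\ge a/(C\omega)$. By Le Cam's two-point inequality it suffices, for each of the two terms of $\rho_n$, to find a pair of models with errors $\Phi$ and $F_{a,\omega}$ whose data laws have total variation distance at most $1/2$ for large $n$.

For the first term take $X=0$, $\omega=1$ and $a$ a small multiple of $n^{-1/2}$. The $\chi^2$-distance per observation is at most $Ca^2$, which is enough.

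For the second term we may assume $m\ge\log n$, since additional points can be ignored. Let $\alpha=0$, $p=\beta=1$, and $X(t)=\zeta$ for all $t$, with $\zeta\sim N(0,1/(4m))$ and independent standard normal noise. Clipping $\zeta$ to $[-1,1]$ makes (W2) valid and changes the data with probability at most $2ne^{-2m}\le2/n$. So we may compare the unclipped models. There $\zeta$ is conditionally normal with variance $\sigma^2=1/(5m)$, given the measurements. Hence $Y-E[\zeta\mid W_1,\dots,W_m]$ is independent of the measurements, and its law is that of $\eps$ convolved with $N(0,\sigma^2)$. The likelihood ratio of one observation, as a function of this variable $y$, is
$$\frac{1}{1+ae^{-\omega^2/2}}\Big\{1+a\exp\Big(-\frac{\omega^2\sigma^2}{2(1+\sigma^2)}\Big)\cos\Big(\frac{\omega y}{1+\sigma^2}\Big)\Big\}.$$
For $\omega^2=24m\log n$ and $a=\omega^{1-r}$ it equals $1+O(n^{-2})$ uniformly in $y$. The total variation distance tends to zero, while $a/\omega=(24m\log n)^{-r/2}$.

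\medskip

\noindent(ii) \emph{The estimator.} Split the sample into two halves and compute $\hat b$ from one of them. Put
$$L=\lfloor m/2\rfloor,\qquad \Lambda=1+\|\hat b\|,\qquad U=c\sqrt{m\log n}/\Lambda,$$
with a small constant $c=c(r,K)>0$. For a curve $i$ in the other half let $R_{ij}=Y_i-W_{ij}\hat b(T_{ij})$, let $\overline R_i$ be the mean of $R_{i1},\dots,R_{iL}$, and define
\begin{equation}\label{Q}
Q_i(u)=e^{\ii u\overline R_i}\sum_{l=0}^L\frac{(\ii u)^l}{l!}\binom Ll^{-1}\sum_{\substack{J\subset\{L+1,\dots,2L\}\\|J|=l}}\;\prod_{j\in J}(R_{ij}-\overline R_i).
\end{equation}
Let $\overline Q$ and $\hat\alpha$ be the averages of $Q_i$ and $\overline R_i$ over this half, and put $\tilde\varphi(u)=e^{-\ii u\hat\alpha}\overline Q(u)I\{|u|\le U\}$. Finally exchange the roles of the halves and average the two estimators, with weights proportional to the sizes of the halves.

\emph{Comparison with the true errors.} It suffices to treat one half, conditionally on $\hat b$. Let $\varphi_n$ and $\overline\eps$ be the empirical characteristic function and the mean of its errors. Since $\tilde\varphi$ does not change when a constant is added to the responses, we may assume $E[R_{ij}]=0$. Given $(X_i,\eps_i)$, the $R_{ij}$ are then iid with mean $\eps_i+V_i$, where $V_i$ is centred, independent of $\eps_i$, and has variance $\Delta=\Delta(\hat b)$. By (W2) they are conditionally sub-Gaussian with parameter at most $C\Lambda$.

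We have $\Lambda U\le cm$ and $L\ge m/3\ge(\log n)/3$. For small $c$, large $n$ and $|u|\le U$, Lemma~\ref{lem-Q} therefore gives
\begin{align*}
|E[Q_i(u)]-\varphi(u)|&\le\frac{\Lambda|u|}{mn}+\frac12u^2|\varphi(u)|\Delta,\\
E|Q_i(u)-e^{\ii u\eps_i}|^2&\le C\frac{\Lambda^2u^2}{m}n^{1/(8r)}+2\min\{u^2\Delta,4\}.
\end{align*}
Use these bounds for the bias and the variance of $\overline Q-\varphi_n$ on $[-U,U]$, and use $E|\varphi_n|^2\le|\varphi|^2+C/n$ outside. As $\int(1+u^2)|\varphi(u)|^2du\le C$ by (e2), we obtain
\begin{multline}\label{mise}
E\Big[\big\|\overline Q\,I\{|\cdot|\le U\}-\varphi_n\big\|_*^2\;\Big|\;\hat b\Big]\le C\Delta^2+\int_{|u|>U}\frac{|\varphi(u)|^2}{u^2}\,du\\
+\frac Cn\Big(\frac\Lambda n+\Delta^{1/2}+\frac1U\Big)+\frac{C\Lambda}{n}\Big(\frac{\log n}{m}\Big)^{1/2}n^{1/(8r)} .
\end{multline}
By Theorem~\ref{theo-slope}(i), $\Lambda=\OP(1)$ and $\Delta=\OP(n^{-1/2})$. So the first term is $\OP(n^{-1})$, the second is at most $KU^{-2r}=\OP((m\log n)^{-r})$, and the third is $\oP(n^{-1})$. The fourth is $\oP(n^{-1})$ if $m\ge n^{1/(2r)}$. Otherwise it is $\oP((m\log n)^{-r})$, because then $(m\log n)^{-r}\ge n^{-1/2}(\log n)^{-r}$. Thus \eqref{mise} is $\OP(\rho_n^2)$ uniformly.

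In a fixed model, $\Delta=\oP(n^{-1/2})$ by Theorem~\ref{theo-slope}(ii), and the integral in \eqref{mise} is $o(U^{-2r})$ as $U\to\infty$. If $m\log n\gtrsim n^{1/r}$, then \eqref{mise} is therefore $\oP(n^{-1})$.

\emph{Centring.} The difference $\hat\alpha-\overline\eps$ is centred with conditional variance at most $C(\Delta+\Lambda^2/m)/n$, so it is $\oP(n^{-1/2})$. Write
$$e^{-\ii u\hat\alpha}\varphi_n-\varphi_n+\ii u\overline\eps\varphi=(e^{-\ii u\hat\alpha}-1)(\varphi_n-\varphi)+(e^{-\ii u\hat\alpha}-1+\ii u\hat\alpha)\varphi-\ii u(\hat\alpha-\overline\eps)\varphi .$$
The last two terms have $\|\cdot\|_*$-norm at most $C\hat\alpha^2$ and $C|\hat\alpha-\overline\eps|$. With probability tending to one $|\hat\alpha|\le n^{-1/3}$, and then the squared norm of the first term is at most $\int\min\{n^{-2/3},4u^{-2}\}|\varphi_n-\varphi|^2du$. This has expectation $O(n^{-4/3})$.

Hence $\|\tilde\varphi-\varphi_n+\ii u\overline\eps\varphi\|_*$ is $\OP(\rho_n)$ uniformly, and it is $\oP(n^{-1/2})$ in the situation of \eqref{oracle}. The function $-\ii u\varphi(u)$ is the Fourier--Stieltjes transform of $f$, so averaging over the halves gives \eqref{oracle}. The uniform rate follows as well, since $nE\|F_n-F\|_2^2=\int F(1-F)\le C$ and $\|f\|_2\le C$.

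\medskip

\noindent(iii) By (W2), $|S|\le K'$ for a constant $K'$ depending only on $K$. There is an interval $I=[-u_0,u_0]$ on which $|\varphi_Y|\ge1/2$ throughout the class. By Corollary~\ref{cor-cf}, $\hat\varphi_S=\hat\varphi_Y/\hat\varphi$ satisfies $\sup_I|\hat\varphi_S-\varphi_S|=\OP(n^{-1/2})$.

Let $L$ now be the largest integer with $L^L\le\sqrt n$, and let $U=cL/\log L$ with a small $c=c(r,K)$. Then $U\asymp\log n/(\log\log n)^2$. Let $\hat P$ be the best uniform approximation to $\hat\varphi_S$ on $I$ by a polynomial of degree less than $L$. Define
$$\tilde\varphi(u)=\begin{cases}\hat\varphi(u),&u\in I,\\ \hat\varphi_Y(u)/\hat P(u),&u_0<|u|\le U\text{ and }|\hat P(u)|\ge e^{-L/2},\\0,&\text{otherwise.}\end{cases}$$
The Taylor polynomial $P$ of $\varphi_S$ of degree $L-1$ satisfies $|P(u)-\varphi_S(u)|\le(eK'|u|/L)^L$. Thus
$$\sup_I|\hat P-P|\le2\sup_I|\hat\varphi_S-P|=\OP\big((C/L)^L\big).$$
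By the extremal property of Chebyshev polynomials, the maximal modulus of a polynomial of degree less than $L$ on $[-U,U]$ is at most $(2U/u_0)^L$ times that on $I$. Consequently
$$\sup_{|u|\le U}|\hat P(u)-\varphi_S(u)|=\OP\big((CU/L)^L\big)=\oP(e^{-L}).$$

We bound the contributions of four sets to $\|\tilde\varphi-\varphi\|_*^2$. The interval $I$ contributes $\OP(n^{-1})$ by Corollary~\ref{cor-cf}. Where the ratio is used,
$$|\tilde\varphi-\varphi|\le e^{L/2}\big(|\hat\varphi_Y-\varphi_Y|+|\hat P-\varphi_S|\big),$$
which contributes $\OP(e^{-L})$. With probability tending to one, the rest of $[-U,U]$ is contained in $\{|\varphi_S|\le2e^{-L/2}\}$. For small $c$ it has measure at most $U^{-2r}$ by Lemma~\ref{lem-min}, and so it contributes $O(U^{-2r})$. The set $\{|u|>U\}$ contributes at most $KU^{-2r}$. Altogether $\|\tilde F-F\|_2=\OP(U^{-r})$, which is the assertion because $\rho_n\asymp(\log n)^{-r}$. \hfill$\Box$

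\begin{rem}\rm
Formula \eqref{oracle} is the $L^2$-version of the expansion which \citet{NS25} give for completely observed curves in the model with intercept. In particular the Cram\'er--von Mises statistic $n\int(\tilde F-F_0)^2dF_0$ has the same null limit as there. Uncorrected residuals $m^{-1}\sum_jR_{ij}$ need $m/\sqrt n\to\infty$ for this. Indeed, in the Gaussian example of part (i) their cdf differs from $F$ by a term of exact order $1/m$, even for known $\beta$. The threshold in Theorem~\ref{theo-rate} is $n^{1/r}/\log n$.
\end{rem}

\begin{rem}\rm
One of the two error laws in the proof of part (i) is normal. So no test for normality can have uniformly high power against alternatives in $\mathcal P(r,K)$ at $L^2$-distance $o(\rho_n)$ from $\Phi$. For $m=2$ this distance is logarithmic in $n$. The rate $n^{-1/2}$ in Theorem~\ref{theo-test}(iii) holds in each fixed direction, and it cannot be made uniform over a smoothness class.
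\end{rem}

\section{Conclusion and future work}\label{sec-concl}

Under the assumptions of Section~\ref{sec-model}, two noisy values of each curve allow asymptotically exact and consistent tests for the error distribution, with power against $n^{-1/2}$-alternatives. One value does not. For estimating the cdf over $\mathcal P(r,K)$ there are three regimes. Up to $m=\log n$ the rate is logarithmic, and two points attain it up to powers of $\log\log n$. Beyond that it is $(m\log n)^{-r/2}$, until $n^{-1/2}$ is reached at $m\asymp n^{1/r}/\log n$.

The proofs of Theorems~\ref{theo-slope}, \ref{theo-exp} and \ref{theo-test} use only that $Z_1$ and $Z_2$ are conditionally iid unbiased measurements of $\xi$ with finite fourth moments. They therefore also apply to averages over two disjoint groups of points of equal size, and to two conditionally iid noisy replicates of a covariate in any separable Hilbert space.

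Several questions remain open. We have not determined the exact power of $\log\log n$ for $m<\log n$, nor the rates for $r<2$ or in the supremum norm. We make no efficiency claim for the tests at fixed $m$, and we have not studied their finite sample behaviour. Finally, the cancellation in Lemma~\ref{lem-id} relies on the independence of errors and curves, so heteroscedastic errors would need a different argument.

\appendix
\section{Auxiliary results}

\begin{lemma}\label{lem-Q}
Let $L\ge1$, and let $R_1,\dots,R_{2L}$ be iid with mean $\mu$ and $E[e^{t(R_1-\mu)}]\le e^{\tau^2t^2/2}$ for all $t$. Define $Q(u)$ as in \eqref{Q}. Then, with an absolute constant $C$,
\begin{align*}
|E[Q(u)]-e^{\ii u\mu}|&\le(C\tau|u|/L)^{L+1},\\
E|Q(u)-e^{\ii u\mu}|^2&\le(C\tau|u|/L)^{2L+2}+C\frac{\tau^2u^2}{L}\exp\Big(C\frac{\tau^2u^2}{L}\Big).
\end{align*}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem-Q}.}
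Let $\overline R$ be the mean of $R_1,\dots,R_L$, and put $d=\mu-\overline R$ and $\exp_l(z)=\sum_{j\le l}z^j/j!$. Let $U_l$ be the average of $\prod_{j\in J}(R_j-\mu)$ over the subsets $J$ of $\{L+1,\dots,2L\}$ of size $l$. Then $U_0=1$. The variables $U_1,\dots,U_L$ are centred, uncorrelated and independent of $d$, with $E[U_l^2]\le\tau^{2l}/\binom Ll$. Inserting $R_j-\overline R=d+(R_j-\mu)$ in \eqref{Q} and collecting terms gives
$$Q(u)=e^{\ii u\overline R}\sum_{l=0}^L\frac{(\ii u)^l}{l!}\,U_l\,\exp_{L-l}(\ii ud).$$
Hence
$$\big|E[Q(u)\mid d]-e^{\ii u\mu}\big|=|\exp_L(\ii ud)-e^{\ii ud}|\le\frac{|ud|^{L+1}}{(L+1)!}.$$
The variable $d$ is sub-Gaussian with parameter $\tau/\sqrt L$, so $E|d|^{2L+2}\le(C\tau)^{2L+2}$. The right hand side thus has $L^2(\PP)$-norm at most $(C\tau|u|/L)^{L+1}$. Further, since $l!\binom Ll\ge(L/e)^l$,
$$\Var(Q(u)\mid d)\le e^{2|ud|}\sum_{l=1}^L\frac{(\tau u)^{2l}}{(l!)^2\binom Ll}\le e^{2|ud|}\big(e^{e\tau^2u^2/L}-1\big).$$
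Both assertions follow, using $E[e^{2|ud|}]\le2e^{2\tau^2u^2/L}$ and $e^x-1\le xe^x$. \hfill$\Box$

\begin{lemma}\label{lem-min}
Let $|S|\le K'$ almost surely and $r\ge2$. There is a constant $C=C(K',r)$ such that for all $U\ge2$ the set $\{u\in[-U,U]\mid|\varphi_S(u)|<e^{-CU\log U}\}$ has Lebesgue measure at most $U^{-2r}$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem-min}.}
We use the minimum modulus theorem \citep[Chapter~I, Theorem~11]{Lev80}. Let $g$ be holomorphic on $\{|z|\le2eU\}$ with $g(0)=1$, and let $0<\theta\le3e/2$. Then for $|z|\le U$, outside discs whose radii sum to at most $4\theta U$,
$$\log|g(z)|\ge-\Big(2+\log\frac{3e}{2\theta}\Big)\log\max_{|z'|\le2eU}|g(z')| .$$
The function $\varphi_S$ is entire with $|\varphi_S(z)|\le e^{K'|z|}$. Take $g=\varphi_S$ and $\theta=U^{-2r-1}/8$. \hfill$\Box$

\end{document}
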